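\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hl}{\hat{\lambda}_2}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\dmax}{\mathrm{d}_{\max}}
\newcommand{\boxend}{\hfill\ensuremath{\Box}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{A Short Proof of the Tracking Error Bound for
Dynamic Average Consensus over Weight-Balanced Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the tracking error bound of Kia,
Cort\'es and Mart\'{\i}nez for their continuous-time dynamic average
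consensus algorithm over a strongly connected and weight-balanced
digraph. The proof consists of one identity, satisfied by each agent
separately, and one scalar differential inequality. It involves no change
of basis, matrix exponential, or spectral analysis of the closed loop. We
recover the original bound, with its constants, for all positive gains
and all initial conditions. It follows from a sharper bound that allows
any locally absolutely continuous input and is attained on every
connected undirected graph. The identity also gives error bounds for the
discrete-time algorithm, and for switching weight-balanced digraphs over
which static consensus converges uniformly exponentially.
\end{abstract}

\section{Introduction}

This paper concerns the accuracy with which a network of agents, each
measuring its own time-varying signal and talking only to its neighbors,
can follow the average of all the signals. Kia, Cort\'es and
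Mart\'{\i}nez~\cite{KCM} introduced a proportional-integral algorithm for
this task. Their main result, \cite[Theorem~4.1]{KCM}, bounds the error
of each agent at all times and from any initial condition.\footnote{Numbered
results of~\cite{KCM} refer to its arXiv version of January 2014.} Their
guarantees on steady-state error and adjustable convergence rate rest on
it, and the algorithm has since been used in, for example, economic
dispatch~\cite{CC}. Our aim is a proof that can be checked in a few lines.

\subsubsection*{Literature review.}

Olfati-Saber and Murray~\cite{OM} showed that static consensus over a
strongly connected and weight-balanced digraph reduces the squared
disagreement at a rate given by the symmetric part of the Laplacian.
Spanos, Olfati-Saber and Murray~\cite{SOM} obtained a first-order dynamic
algorithm by feeding in the derivatives of the signals, and
proportional-integral estimators were studied in~\cite{FYL}. Time-domain
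analyses of the first-order algorithm appear in~\cite{Tut,MK}. Both begin
by choosing an orthonormal basis of the disagreement subspace.

The proof in~\cite{KCM} shifts the integrator state by a term containing
the derivative of the input, and triangularizes the resulting
$2N$-dimensional system. It then computes the transition matrix, bounds
its blocks with a matrix exponential estimate, solves the system forced by
the second derivative of the input, and transforms back. In the unforced
system, one block of the new variables decays at rate $\alpha$, one of the
two gains. That observation is the origin of our
Lemma~\ref{lem:identity}. The closest later analyses that we know are in
the event-triggered study~\cite{Event} and the tutorial~\cite{Tut}. As we
recall them (we have not rechecked those passages), they use a shift that
avoids the second derivative and exposes the same decaying block in the
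presence of inputs, while keeping the orthonormal basis and the block
state-space system. We therefore claim no novelty for the cascade
structure of the algorithm, nor for the quadratic estimate of~\cite{OM}.

\subsubsection*{Statement of contributions.}

We start by writing the decaying quantity as a scalar attached to each
agent, with no projection and no reference to the network average. In this
form it does two jobs. Averaging its definition gives the mean error,
with no further differential equation to solve. It also removes the
integrator from the equation for the disagreement, whose norm then obeys a
scalar differential inequality. These steps, Lemma~\ref{lem:identity} and
Theorem~\ref{thm:main}, are the entire proof, and they use no result
of~\cite{KCM}. For a fixed, strongly connected and weight-balanced digraph
and locally absolutely continuous inputs, they give a bound that implies
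the original one and is attained on connected undirected graphs. Our last
step, which the main proof does not need, is to apply the identity in
discrete time and to switching weight-balanced digraphs. In the switching
case we assume uniform exponential convergence of static consensus. We do
not revisit the results of~\cite{KCM} on saturation and privacy.

\subsubsection*{Organization.}

Section~\ref{sec:prelim} fixes notation and derives the graph inequality
that we use. Section~\ref{sec:problem} recalls the algorithm and the bound
to be proved. Section~\ref{sec:dac} contains the proof and its extensions,
and Section~\ref{sec:concl} concludes. The discrete-time proof is in the
appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notational conventions}

There are $N\ge2$ agents. Superscripts label agents, so that
$p=(p^1,\dots,p^N)\in\real^N$. We write $\one$ for the all-ones vector,
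$\bar p=\frac1N\sum_jp^j$ for the average of $p$, and
$\Pi p=p-\bar p\one$ for its disagreement. The symbol $\|\cdot\|$ stands
for the Euclidean norm and the matrix norm that it induces. Since
$\Pi p$ is orthogonal to $\one$,
\begin{equation}\label{eq:pyth}
  \|p\|^2=\|\Pi p\|^2+N\bar p^{\,2}.
\end{equation}
Solutions of differential equations are locally absolutely continuous and
satisfy the equations almost everywhere.

\subsection{Graph theory}

Let $\GG$ be a digraph with weights $a_{ij}\ge0$, positive exactly on its
edges. Its Laplacian acts by $(\Lap p)^i=\sum_ja_{ij}(p^i-p^j)$. The
digraph is \emph{weight-balanced} if $\sum_ja_{ij}=\sum_ja_{ji}$ for every
$i$. In that case $\Lap\one=0$ and $\one^\top\Lap=0$, so
$\Pi\Lap=\Lap=\Lap\Pi$, and expanding the squares gives
\begin{equation}\label{eq:form}
  p^\top\Lap p=\tfrac12\sum_{i,j}a_{ij}(p^i-p^j)^2 .
\end{equation}
If $\GG$ is also strongly connected, this form vanishes only on multiples
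of $\one$. The second smallest eigenvalue $\Hl$ of
$\frac12(\Lap+\Lap^\top)$ is then positive, and
\begin{equation}\label{eq:gap}
  p^\top\Lap p\ge\Hl\|p\|^2\qquad\text{whenever }\bar p=0 .
\end{equation}

\section{Problem statement}\label{sec:problem}

Agent $i$ has an input $u^i:[0,\infty)\to\real$, an agreement state $x^i$
and an integrator state $v^i$. With gains $\alpha,\beta>0$, the algorithm
of~\cite{KCM} is
\begin{subequations}\label{eq:alg}
\begin{align}
  \dot x&=\dot u-\alpha(x-u)-\beta\Lap x-v,\label{eq:alg-x}\\
  \dot v&=\alpha\beta\Lap x.\label{eq:alg-v}
\end{align}
\end{subequations}
The tracking error, corrected for the initial average of the integrators,
is
\[
  \varepsilon^i(t)=x^i(t)-\bar u(t)+\alpha^{-1}\bar v(0).
\]
Set $\mu=\beta\Hl$ and
\[
  \phi(t)=\int_0^t\e{-\mu(t-\tau)}\e{-\alpha\tau}\,d\tau=
  \begin{cases}
    (\mu-\alpha)^{-1}(\e{-\alpha t}-\e{-\mu t}),&\alpha\ne\mu,\\
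    t\,\e{-\mu t},&\alpha=\mu.
  \end{cases}
\]
The bound of~\cite{KCM} is expressed through the vectors
\[
  y_0=x(0)-\bar u(0)\one,\qquad
  w_0=v(0)-\Pi\big(\dot u(0)+\alpha u(0)\big).
\]

\begin{prob}[The bound of {\cite[Theorem~4.1]{KCM}}]\label{prob:main}
Let $\GG$ be strongly connected and weight-balanced, let the inputs be
piecewise continuously differentiable, and let $\alpha,\beta>0$. Show
that, for all $x(0),v(0)\in\real^N$, every agent $i$ and all $t\ge0$,
\begin{equation}\label{eq:KCM}
\begin{split}
  |\varepsilon^i(t)|\le{}&(\e{-\alpha t}+\e{-\mu t})\|y_0\|
   +\alpha^{-1}\e{-\alpha t}\|w_0\|
   +\phi(t)\big(\alpha\|y_0\|+\|w_0\|+\|\dot u(0)\|\big)\\
  &+\int_0^t\e{-\mu(t-\tau)}\|\Pi\dot u(\tau)\|\,d\tau .
\end{split}
\end{equation}
\end{prob}

As usual, a piecewise continuously differentiable function is understood
to be continuous, and hence it is locally absolutely continuous. This
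reading is necessary. With zero initial conditions and a unit step at
$t=1$ in all inputs, the right side of~\eqref{eq:KCM} would vanish while
the left side would not.

\section{Dynamic average consensus}\label{sec:dac}

Here we solve Problem~\ref{prob:main}, and then carry the argument over to
switching digraphs and to discrete time. Everything is based on the
quantity
\begin{equation}\label{eq:q}
  q^i=v^i+\alpha(x^i-u^i),
\end{equation}
which involves only the variables of agent $i$.

\subsection{Fixed interaction topology}

\begin{lem}[Local decay and the mean error]\label{lem:identity}
Let $\GG$ be weight-balanced, let $u$ be locally absolutely continuous,
and let $\alpha,\beta>0$. Every solution of~\eqref{eq:alg} satisfies
\begin{equation}\label{eq:identity}
  q(t)=\e{-\alpha t}q(0),\qquad
  \varepsilon(t)=\Pi x(t)+\alpha^{-1}\e{-\alpha t}\bar q(0)\one .
\end{equation}
\end{lem}

\begin{proof}
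Equation~\eqref{eq:alg-x} reads $\dot x-\dot u=-\beta\Lap x-q$. Hence
\[
  \dot q=\alpha\beta\Lap x+\alpha(-\beta\Lap x-q)=-\alpha q .
\]
Since $\one^\top\Lap=0$, the average $\bar v$ is constant.
Averaging~\eqref{eq:q} therefore gives
$\bar\varepsilon=\alpha^{-1}\bar q$, while $\Pi\varepsilon=\Pi x$ by the
definition of $\varepsilon$.
\end{proof}

Only the disagreement $\Pi x$ remains to be estimated.

\begin{thm}[Tracking error of~\eqref{eq:alg}]\label{thm:main}
Let $\GG$ be strongly connected and weight-balanced, let $u$ be locally
absolutely continuous, and let $\alpha,\beta>0$. For all
$x(0),v(0)\in\real^N$ and $t\ge0$,
\begin{equation}\label{eq:sharp}
  \|\varepsilon(t)\|^2\le b(t)^2+N\alpha^{-2}\e{-2\alpha t}\bar q(0)^2,
\end{equation}
where
\[
  b(t)=\e{-\mu t}\|\Pi x(0)\|+\phi(t)\|\Pi q(0)\|
       +\int_0^t\e{-\mu(t-\tau)}\|\Pi\dot u(\tau)\|\,d\tau .
\]
In particular, \eqref{eq:KCM} holds for piecewise continuously
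differentiable inputs, even with $\|\varepsilon(t)\|$ on its left side.
\end{thm}

\begin{proof}
Let $d=\Pi x$. Applying $\Pi$ to~\eqref{eq:alg-x} gives
\begin{equation}\label{eq:d}
  \dot d=-\beta\Lap d+\Pi\dot u-\e{-\alpha t}\Pi q(0).
\end{equation}
Where $d\ne0$, take the inner product with $d/\|d\|$ and
use~\eqref{eq:gap} to get
\begin{equation}\label{eq:scalar}
  \tfrac{\mathrm d}{\mathrm dt}\|d\|
  \le-\mu\|d\|+\|\Pi\dot u\|+\e{-\alpha t}\|\Pi q(0)\| .
\end{equation}
Where $d=0$, the locally absolutely continuous function $\|d\|$ is at a
minimum, so its derivative is zero if it exists. Thus~\eqref{eq:scalar}
holds almost everywhere. Multiplying by $\e{\mu t}$ and integrating yields
$\|d(t)\|\le b(t)$. With~\eqref{eq:pyth} and~\eqref{eq:identity}, this
is~\eqref{eq:sharp}.

To pass to the notation of~\eqref{eq:KCM}, note that $\Pi x(0)=\Pi y_0$
and $q(0)=\alpha y_0+w_0+\Pi\dot u(0)$. By~\eqref{eq:pyth},
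\begin{gather*}
  \|\Pi x(0)\|\le\|y_0\|,\qquad
  \sqrt N\,|\bar q(0)|\le\alpha\|y_0\|+\|w_0\|,\\
  \|\Pi q(0)\|\le\alpha\|y_0\|+\|w_0\|+\|\dot u(0)\| .
\end{gather*}
Inserting these in
$\|\varepsilon(t)\|\le b(t)+\alpha^{-1}\e{-\alpha t}\sqrt N|\bar q(0)|$
gives exactly the right side of~\eqref{eq:KCM}.
\end{proof}

This solves Problem~\ref{prob:main}. The next statement contains the
steady-state guarantee of~\cite[Corollary~4.1]{KCM}.

\begin{cor}[Steady-state error]\label{cor:ss}
In the setting of Theorem~\ref{thm:main}, suppose that $\bar v(0)=0$ and
that $\|\Pi\dot u(t)\|\le\gamma$ for almost all $t\ge T$, for some
$T\ge0$. Then
\[
  \limsup_{t\to\infty}\|x(t)-\bar u(t)\one\|\le\frac{\gamma}{\beta\Hl}.
\]
In particular, if $\bar v(0)=0$ and $\Pi\dot u(t)\to0$, the error tends to
zero.
\end{cor}

\begin{proof}
In $b(t)$, the part of the integral over $[T,t]$ is at most $\gamma/\mu$.
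The part over $[0,T]$ and all the other terms of~\eqref{eq:sharp} tend to
zero. If $\Pi\dot u(t)\to0$, then $\gamma$ can be taken arbitrarily small.
\end{proof}

\begin{rem}[Equality in~\eqref{eq:sharp}]
Let $\GG$ be undirected and connected, and let $p$ be a unit vector with
$\Lap p=\Hl p$. Choose the data so that $\Pi x(0)=c_1p$,
$\Pi q(0)=-c_2p$ and $\Pi\dot u(t)=g(t)p$, with $c_1,c_2\ge0$ and $g\ge0$
locally integrable. This is possible because $x(0)$ and $v(0)$ are free.
Then $d(t)=b(t)p$ solves~\eqref{eq:d}, so~\eqref{eq:sharp} is an equality
for all $t$. \boxend
\end{rem}

\begin{rem}[Comparison with the original proof]
Before its change of basis, the variable that triangularizes the system
in~\cite{KCM} equals $q-\Pi\dot u$. Because of the extra term, its
equation is forced by $\Pi(\ddot u+\alpha\dot u)$, and this forcing must
later be integrated out. The variable $q$ is unforced, which is also why
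$\dot u(0)$ is absent from~\eqref{eq:sharp}. Keeping $q$ unprojected
replaces the two-dimensional system for the consensus direction by an
average of~\eqref{eq:q}. Estimating $\|\Pi x\|$ directly replaces the
basis, the transition matrix and the bounds on its blocks
by~\eqref{eq:scalar}. That last step is a standard comparison argument,
cf.~\cite[Section~3.4]{Khalil}. \boxend
\end{rem}

\begin{rem}[Relation to the first-order algorithm]
Define $\tilde u(t)=u(t)-\alpha^{-1}v(0)+\alpha^{-1}\e{-\alpha t}q(0)$.
By Lemma~\ref{lem:identity}, $\dot x=-\beta\Lap x+\dot{\tilde u}$ and
$x(0)=\tilde u(0)$. Hence~\eqref{eq:alg} produces the same agreement
states as the algorithm of~\cite{SOM}, with its prescribed initialization,
run on inputs that each agent has modified by a constant and a decaying
exponential. \boxend
\end{rem}

\subsection{Time-varying interaction topologies}

The Laplacian cancels in the computation of $\dot q$, so it need not be
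constant. This reduces the switching case to a property of static
consensus.

\begin{pro}[Tracking error under switching]\label{pro:switch}
Let $\Lap(t)$ be piecewise constant, and the Laplacian of a
weight-balanced digraph for each $t$. Let $u$ be locally absolutely
continuous and $\alpha,\beta>0$. Suppose there are $\kappa,\mu>0$ such
that the transition matrix $\Psi$ of $\dot p=-\beta\Lap(t)p$ satisfies
\[
  \|\Psi(t,\tau)\Pi\|\le\kappa\,\e{-\mu(t-\tau)},\qquad t\ge\tau\ge0 .
\]
Then~\eqref{eq:sharp} holds with $\kappa b(t)$ in place of $b(t)$, where
$b$ and $\phi$ are formed with this $\mu$.
\end{pro}

\begin{proof}
The derivations of~\eqref{eq:identity} and~\eqref{eq:d} are unchanged.
Variation of constants gives
\[
  d(t)=\Psi(t,0)\Pi x(0)
   +\int_0^t\Psi(t,\tau)\Pi\big(\dot u(\tau)-\e{-\alpha\tau}q(0)\big)d\tau,
\]
and hence $\|d(t)\|\le\kappa b(t)$.
\end{proof}

\subsection{Discrete-time implementation over fixed interaction
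topologies}\label{sec:disc}

With stepsize $\delta>0$ and $\Delta u(k)=u(k+1)-u(k)$, the discrete-time
algorithm of~\cite{KCM} can be written as
\begin{equation}\label{eq:disc}
\begin{split}
  x(k+1)&=x(k)+\Delta u(k)-\delta\beta\Lap x(k)-\delta q(k),\\
  v(k+1)&=v(k)+\delta\alpha\beta\Lap x(k).
\end{split}
\end{equation}
Here $q$ and $\varepsilon$ are defined as before. Let
$\rho=\|(I-\delta\beta\Lap)\Pi\|$ and $\dmax=\max_i\sum_ja_{ij}$. The
following result is proved in Appendix~\ref{app:disc}.

\begin{pro}[Tracking error of~\eqref{eq:disc}]\label{pro:disc}
Let $\GG$ be strongly connected and weight-balanced, let
$\alpha,\beta>0$, and let
$0<\delta<\min\{\alpha^{-1},(\beta\dmax)^{-1}\}$. Then $\rho<1$, and every
solution of~\eqref{eq:disc} satisfies
\begin{gather*}
  \varepsilon(k)=\Pi x(k)+\alpha^{-1}(1-\delta\alpha)^k\bar q(0)\one,\\
  \|\Pi x(k)\|\le\rho^k\|\Pi x(0)\|+\sum_{j=0}^{k-1}\rho^{k-1-j}
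  \big(\|\Pi\Delta u(j)\|+\delta(1-\delta\alpha)^j\|\Pi q(0)\|\big).
\end{gather*}
If $\bar v(0)=0$ and $\|\Pi\Delta u(k)\|\le\gamma$ for all $k$, then
$\limsup_{k\to\infty}\|x(k)-\bar u(k)\one\|\le\gamma/(1-\rho)$.
\end{pro}

\begin{rem}[The discrete-time constant]
The bound $\gamma/(\delta\beta\Hl)$ stated in~\cite[Corollary~4.2]{KCM}
does not hold for all these stepsizes. Take $N=2$, $a_{12}=a_{21}=1$,
$\alpha=\beta=1$, $\delta=3/4$ and $u(k)=(-1)^k(1,-1)$. Then $x(k)=4u(k)$
and $v(k)=-3u(k)$ solve~\eqref{eq:disc}, with $\bar v(0)=0$ and
$\gamma=2\sqrt2$. Each agent has an error of magnitude $4$, whereas
$\gamma/(\delta\beta\Hl)=4\sqrt2/3$. In this example $\rho=1/2$, and the
bound $\gamma/(1-\rho)$ is attained. \boxend
\end{rem}

\section{Conclusions}\label{sec:concl}

We have derived the tracking error bound of~\cite{KCM}, over strongly
connected and weight-balanced digraphs, from the exponential decay of
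$v^i+\alpha(x^i-u^i)$ and one scalar inequality for the disagreement. The
decay holds because the same coupling signal enters both equations of an
agent, and it does not depend on what that signal is. It therefore remains
available when the coupling is delayed, sampled or quantized, where the
estimate of the disagreement would have to be redone.

\appendix
\section{Proof of the result of Section~\ref{sec:disc}}\label{app:disc}

\begin{proof}[Proof of Proposition~\ref{pro:disc}]
By the Cauchy--Schwarz inequality and~\eqref{eq:form},
\[
  \|\Lap p\|^2\le\dmax\sum_{i,j}a_{ij}(p^i-p^j)^2=2\dmax\,p^\top\Lap p .
\]
With $h=\delta\beta<1/\dmax$ and $\bar p=0$, inequality~\eqref{eq:gap}
then gives
\[
  \|(I-h\Lap)p\|^2\le\|p\|^2-2h(1-h\dmax)\,p^\top\Lap p
  \le\big(1-2h(1-h\dmax)\Hl\big)\|p\|^2 ,
\]
so $\rho<1$. Next, the Laplacian terms cancel in
\[
  q(k+1)-q(k)=\delta\alpha\beta\Lap x(k)
   +\alpha\big(-\delta\beta\Lap x(k)-\delta q(k)\big)=-\delta\alpha q(k).
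\]
Thus $q(k)=(1-\delta\alpha)^kq(0)$. Since $\bar v$ is constant,
averaging~\eqref{eq:q} gives the formula for $\varepsilon(k)$. Applying
$\Pi$ to the first line of~\eqref{eq:disc} gives
\[
  \|\Pi x(k+1)\|\le\rho\|\Pi x(k)\|+\|\Pi\Delta u(k)\|
   +\delta(1-\delta\alpha)^k\|\Pi q(0)\|,
\]
and the bound on $\|\Pi x(k)\|$ follows by induction. Finally, the terms
containing $\Delta u$ sum to at most $\gamma/(1-\rho)$. The other terms
tend to zero because $\rho$ and $1-\delta\alpha$ lie in $[0,1)$.
\end{proof}

\end{document}
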